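# Democracy needs memory: Saturation, dynamic range, and real-time compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense random compressive sensing matrices are *democratic*, so a sparse signal can be recovered even when a fixed fraction of its measurements saturate. A real-time front end, however, stores few analog values. We determine what this costs in dynamic range. We consider length-$N$ signals with at most $K$ nonzero Fourier coefficients and at most unit power in every sampling period. They are observed through $M$ nonadaptive linear measurements of at most unit gain, with worst-case noise of root-mean-square size $\epsilon$. The front end has *memory* $P$, a notion that covers banks of $P$ resettable integrators and all non-amplifying linear circuits with $P$ state variables. We prove that the least saturation level at which some such front end and some decoder recover all these signals to accuracy $O(\epsilon)$ satisfies

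$$G_*^2\asymp 1+\frac{K\log N}{P+M/K+\epsilon^2M}.$$

This holds when $K\ge64$, $CK\log^5N\le M\le N^{0.9}/K$, $P\mid M\mid N$, and $\epsilon$ is below a constant. In this range, high-resolution recovery at a bounded saturation level requires either memory of order $K\log N$ or order $K^2\log N$ measurements. In the same range, the best front end of memory $P$ is democratic against $\Theta(P+M/K)$ deletions.

*Keywords:* Compressive sensing; Saturation; Democracy; Dynamic range; Lower bounds

## 1. Introduction

Every analog-to-digital converter (ADC) has a finite range. Its designer must either attenuate the input, which wastes resolution, or accept that some samples will saturate. Compressive sensing (CS) makes the second option attractive. Laska, Boufounos, Davenport, and Baraniuk [1,2] showed that Gaussian measurement matrices are *democratic*: they keep the restricted isometry property (RIP) after any sufficiently small set of rows is deleted. Saturated measurements can therefore be discarded, with a guarantee that is uniform over sparse signals. In the experiments of [1], it was best to let 10–30% of the measurements saturate.

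This theory has since been sharpened for dense matrices. Foucart and Needham [3] and Foucart and Li [4] analyzed convex recovery from saturated Gaussian measurements. Abdalla, Freeman, Ramos, and Taylor [5] showed that $O(K\log(N/K))$ dense random measurements suffice at every fixed saturation level. They also proved a sharp stability bound for arbitrary equal-norm frames, which concerns small saturation levels. Zhang, Gan, Ling, and Sun [6] showed that partial random circulant matrices withstand a constant fraction of corrupted measurements.

In these constructions, every measurement depends on the entire signal, so computing them as the signal arrives takes many analog accumulators. Hardware such as the random demodulator [7] uses one accumulator, or a few. For signals that are sparse in frequency, this economy costs the RIP only logarithmic factors [7,8]. The dynamic range of CS receivers is studied through the RIP in [9], and [1] reports that its experimental findings persist for the random demodulator. One might therefore expect the uniform guarantees of [1] to extend to some front end with little memory.

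In this paper, we show that they do not, and we determine how far they can be extended. We restrict attention to *steady* signals, whose power is at most one in every sampling period, so that bursts of power are not the cause of failure. We normalize each measurement to have gain at most one. For front ends with memory $P$ and worst-case noise of size $\epsilon$, the least workable saturation level obeys

$$G_*^2\asymp 1+\frac{K\log N}{w},\qquad w:=P+\frac MK+\epsilon^2M. \tag{1}$$

We prove this for $K\ge64$, $CK\log^5N\le M\le N^{0.9}/K$, $P\mid M\mid N$, and sufficiently small $\epsilon$. The lower bound applies to every matrix of memory $P$ and every decoder, efficient or not. The upper bound is attained by $P$ parallel random demodulators and a variant of the saturation rejection program of [1]. To our knowledge, no earlier lower bound relates the dynamic range of a CS system to its analog memory.

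The lower bound has two ingredients. First, a sparse signal can contain a weak pulse that is seen mainly by $O(w)$ measurements. This is an uncertainty-principle argument in the spirit of [10], and it already limits democracy to $O(P+M/K)$ deletions. The second ingredient is the main step: for an arbitrary matrix, we build a steady signal that overloads most of those measurements. We do so by observing a random tone through a Gaussian channel and summing independent samples from the posterior distribution. Such channels are familiar from stochastic localization [11,12], and our analysis uses an exchangeable pair in the sense of Stein [13]. The upper bound adapts the chaining method of Rudelson and Vershynin [14].

Section 2 describes the signals, the converter, and the memory model. Section 3 proves the lower bounds. Section 4 shows that random demodulators attain them. Section 5 discusses consequences and limitations.

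## 2. Background

### 2.1. Sparse and steady signals

Throughout, $64\le K\le M$, $1\le P\le M$, and $L=N/M$ is an integer. The letters $c$ and $C$ denote positive constants that may change from line to line.

A signal is a real function on $\mathbb Z_N=\{0,\dots,N-1\}$. For a time index $n$, we let $|n|$ denote its cyclic distance from $0$. We write

$$x=\sum_{\omega\in\mathbb Z_N}\alpha_\omega(x)\chi_\omega,\qquad \chi_\omega(n)=\exp(2\pi\mathrm i\,\omega n/N),$$

and call $x$ *$K$-sparse* if $\alpha(x)$ has at most $K$ nonzero entries. Divide $\mathbb Z_N$ into $M$ consecutive *sampling periods* $I$ of length $L$, and set

$$\|x\|^2=\frac1N\sum_n x(n)^2=\|\alpha(x)\|_2^2,\qquad \|x\|_*^2=\max_I\frac1L\sum_{n\in I}x(n)^2 .$$

Then $\|x\|\le\|x\|_*\le\|x\|_\infty\le\|\alpha(x)\|_1$. We call $x$ *steady* if $\|x\|_*\le1$, and let $\mathcal X_K$ be the set of steady $K$-sparse signals. The symbols $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ always refer to unnormalized sums.

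### 2.2. Saturation, quantization, and democracy

Let $\Phi$ be a real $M\times N$ matrix whose rows satisfy $\|\phi_i\|_2\le1$. Let $\Phi^\Gamma$ consist of the rows indexed by $\Gamma$. Saturation at level $G$ is the map $S_G(t)=\max\{-G,\min\{t,G\}\}$, applied entrywise. In our scaling, a unit-power white input gives measurements of variance at most one. The operating points recommended in [1] therefore have $G$ of constant order.

The $B$-bit midrise quantizer $R$ with step $\Delta$ and $G=\Delta2^{B-1}$ satisfies $R=R\circ S_G$. An output is *saturated* if it is one of the two extreme levels, in which case the input has magnitude at least $G-\Delta$. Every other output is within $\Delta/2$ of the input.

**Definition 1.** The matrix $\Phi$ is *$(G,\epsilon,C_0)$-stable* if there is a map $\mathcal D$ such that

$$\|\mathcal D(S_G(\Phi x+e))-x\|\le C_0\epsilon$$

for all $x\in\mathcal X_K$ and all $e$ with $\|e\|_2\le\epsilon\sqrt M$.

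The decoder sees which measurements saturated, and with which signs. A lower bound for this notion thus covers saturation rejection, saturation consistency, and every bit depth.

We also restate the definition of democracy from [1] in our scaling.

**Definition 2.** The matrix $\Phi$ is *$(\widetilde M,K,\delta)$-democratic* if

$$(1-\delta)M\|h\|^2\le\|\Phi^\Gamma h\|_2^2\le(1+\delta)M\|h\|^2$$

for every $K$-sparse signal $h$ and every $\Gamma$ with $|\Gamma|\ge\widetilde M$.

### 2.3. Front ends with finite memory

**Definition 3.** A matrix with $\|\phi_i\|_2\le1$ has *memory $P$* if there are times $n_1,\dots,n_M$ such that

$$\sum_i\ \sum_{n:\,|n-n_i|\ge T}\phi_i(n)^2\le\frac{PN}{T}\qquad\text{for all }T>0. \tag{2}$$

Every matrix with rows of norm at most one has memory $M$. Two natural kinds of hardware have much less.

**Lemma 1.** *The matrix $\Phi$ has memory $P$ in each of the following cases.*

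*(a) Each row has norm at most one and is supported on an interval, and no time belongs to more than $P$ of these intervals.*

*(b) We have $\|\Phi\|_{2\to2}\le1$, and $\Phi$ is computed by a linear recursion with state $s_n\in\mathbb R^P$:*

$$s_0=0,\qquad s_{n+1}=A_ns_n+b_nx(n),\qquad \langle\phi_i,x\rangle=\langle c_i,s_{n_i}\rangle+d_i\,x(n_i).$$

**Proof.** (a) Choose $n_i$ in the $i$th interval. The interval lengths sum to at most $PN$, so at most $PN/T$ rows contribute to (2).

(b) It suffices to treat integer $T$. For an integer $1\le q\le N/T$, consider the submatrix with rows $n_i\ge qT$ and columns $n<qT$. It factors through $s_{qT}$, so its rank is at most $P$, as is standard in realization theory [15]. Its squared Frobenius norm is therefore at most $P$. Every nonzero entry counted in (2) has $n_i\ge n+T$, and so belongs to one of these submatrices. □

Case (a) includes random demodulators, random time sampling, and finite impulse response filter banks. The norm condition in (b) holds for orthonormal rows, which up to scaling is the receiver model of [9].

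## 3. Limits on recovery from saturated measurements

### 3.1. Indistinguishable signals

A perturbation $h$ of $x$ can affect only the saturating measurements indexed by

$$V(x,h)=\{i:\ |\langle\phi_i,x\rangle|\le G+|\langle\phi_i,h\rangle|\}.$$

**Lemma 2.** *Suppose that $x,x+h\in\mathcal X_K$, that $\|h\|>2C_0\epsilon$, and that $\|\Phi^{V(x,h)}h\|_2^2\le\epsilon^2M$. Then $\Phi$ is not $(G,\epsilon,C_0)$-stable.*

**Proof.** Let $e$ equal $\Phi h$ on $V(x,h)$ and zero elsewhere. Outside $V(x,h)$, the measurements of $x$ and $x+h$ saturate on the same side. Hence $S_G(\Phi x+e)=S_G(\Phi(x+h))$. No estimate is within $C_0\epsilon$ of both signals. □

### 3.2. Pulses and the limits of democracy

We first find a short window, and many carriers, for which the windowed carrier is seen mainly by few rows. Products of signals are pointwise.

**Lemma 3.** *Let $\Phi$ have memory $P$, and let $d$ be an integer with $1\le d\le1+K/32$. Set*

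$$W=48M/d,\qquad \eta=8\pi(d-1)P/M .$$

*There are a function $\psi:\mathbb Z_N\to[0,1]$ and a set $\mathcal Z=-\mathcal Z$ of at least $L$ signals with the following properties.*

*(a) Each $z\in\mathcal Z$ has the form $\pm\operatorname{Re}\chi_\omega$, with all the $\omega$ in one residue class modulo $M$.*

*(b) The signal $\psi z$ has $4d-2$ frequencies, including those of $z$, and $\|\psi z\|^2\ge1/(3d)$. If $z'\ne\pm z$, then $\psi z$ and $\psi z'$ are orthogonal.*

*(c) Put $\psi_i=\psi(n_i)$ and $\rho_i=(\psi-\psi_i)\phi_i$, so that $\langle\phi_i,\psi z\rangle=\psi_i\langle\phi_i,z\rangle+\langle\rho_i,z\rangle$. For every $z\in\mathcal Z$,*

$$\sum_i\psi_i\le W,\qquad \sum_i\psi_i\langle\phi_i,z\rangle^2\le W,\qquad \sum_i\langle\rho_i,z\rangle^2\le\eta W. \tag{3}$$

**Proof.** Let $\psi$ be a uniformly random translate of the Fejér kernel

$$\Big|\frac1d\sum_{\omega=0}^{d-1}\chi_\omega\Big|^2=\sum_{-d<\omega<d}\frac{d-|\omega|}{d^2}\chi_\omega .$$

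It takes values in $[0,1]$, has mean $1/d$, and satisfies $2/(3d)\le\|\psi\|^2\le1/d$. In particular, $\mathbb E\sum_i\psi_i=M/d$. Parseval's identity gives

$$\mathbb E|\psi(n)-\psi(n_i)|^2\le\frac1d\min\Big\{4,\Big(\frac{2\pi(d-1)|n-n_i|}N\Big)^2\Big\}.$$

Using $\min\{4,t^2\}=\int_0^22s\,\mathbf 1_{\{t\ge s\}}\,ds$ and (2), we obtain

$$\mathbb E\sum_i\|\rho_i\|_2^2\le\frac1d\int_0^22s\,\frac{2\pi(d-1)P}{s}\,ds=\frac{\eta M}d .$$

Independently, choose uniform integers $b\in[M/8,3M/8]$ and $j\in[0,L)$. Put $\omega=b+Mj$ and $z=\operatorname{Re}\chi_\omega$. There are at least $M/8$ choices of $b$, so Parseval's identity gives $\mathbb E\langle f,z\rangle^2\le8\|f\|_2^2$ for every real $f$.

By Markov's inequality, the bounds (3) fail with total probability at most $1/48+1/6+1/6<1/2$. Fix $\psi$ and $b$ for which they hold for at least half of the values of $j$. Let $\mathcal Z$ consist of the corresponding signals $\pm z$.

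The $2L$ frequencies $\pm(b+Mj)$ are separated by at least $M/4>2(d-1)$. The translates of the spectrum of $\psi$ by these frequencies are therefore disjoint. This gives $|\mathcal Z|\ge L$ and proves (b), with $\|\psi z\|^2=\|\psi\|^2/2$. □

**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that any $(M-D,K,\delta)$-democratic matrix of memory $P$ satisfies*

$$D\le C_\delta\,(P+M/K).$$

**Proof.** Put $a=(1-\delta)/600$. Apply Lemma 3 with $d=1+\lfloor\frac a{8\pi}\min\{K,M/P\}\rfloor$, so that $\eta\le a$. For $z\in\mathcal Z$, the signal $h=\psi z$ is $K$-sparse and $M\|h\|^2\ge W/144$. The set $\Gamma=\{i:\psi_i\le a\}$ omits at most $W/a$ rows, and (3) gives

$$\|\Phi^\Gamma h\|_2^2\le2aW+2\eta W\le\frac{(1-\delta)W}{150}<(1-\delta)M\|h\|^2 .$$

Hence $D<W/a\le C_\delta(P+M/K)$. □

### 3.3. Overloading prescribed measurements

Theorem 1 does not settle the question of saturation, because a steady signal need not be able to saturate the rows that an adversary would delete. We need tones that add coherently in those rows. The tones must also be mostly distinct, since otherwise their sum is not steady. The next lemma achieves both goals with no randomness or incoherence assumption on the rows.

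**Lemma 4.** *Let $\mathcal Z=-\mathcal Z$ be a finite nonempty set of nonzero signals. Let $X:\mathcal Z\to\mathbb R^M$ satisfy $X(-z)=-X(z)$ and $\|X(z)\|_2\le r$. For every $k\ge1$ there are random elements $z_0,\dots,z_k$ of $\mathcal Z$ such that*

$$\mathbb P(z_s=\pm z_t)\le\frac{2\exp(3r^2/2)}{|\mathcal Z|}\qquad(s\ne t), \tag{4}$$

*and such that, for every coordinate $i$ and every $a>0$, the variables*

$$U=\sum_{t=1}^kX_i(z_t),\qquad U'=U+X_i(z_0)-X_i(z_1)$$

*satisfy*

$$\mathbb E\big[(U'-U)^2\,\mathbf 1_{\{|U|\le a,\ |U'|\le a\}}\big]\le\frac{2a}k. \tag{5}$$

**Proof.** Let $\theta=X(\zeta)+g$, where $\zeta$ is uniform on $\mathcal Z$ and $g$ is an independent standard Gaussian vector. Define

$$\ell_z(\theta)=\exp\big(\langle\theta,X(z)\rangle-\tfrac12\|X(z)\|_2^2\big),\qquad \bar\ell=\frac1{|\mathcal Z|}\sum_z\ell_z,\qquad \pi_\theta(z)=\frac{\ell_z(\theta)}{|\mathcal Z|\,\bar\ell(\theta)} .$$

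Given $\theta$, draw $z_0,\dots,z_k$ independently from $\pi_\theta$.

The density of $\theta$ with respect to the law of $g$ is $\bar\ell$. Pairing $z$ with $-z$ shows that $\bar\ell\ge\exp(-r^2/2)$. Since $\mathbb E\,\ell_z(g)^2\le\exp(r^2)$, we have

$$\mathbb E\sum_z\pi_\theta(z)^2=\frac1{|\mathcal Z|^2}\sum_z\mathbb E\,\frac{\ell_z(g)^2}{\bar\ell(g)}\le\frac{\exp(3r^2/2)}{|\mathcal Z|}.$$

Together with $\sum_z\pi_\theta(z)\pi_\theta(-z)\le\sum_z\pi_\theta(z)^2$, this proves (4).

For (5), set $f(\theta)=\mathbb E[S_a(U)\mid\theta]$. Up to normalization, the conditional law of $(z_1,\dots,z_k)$ depends on $\theta_i$ through the factor $\exp(\theta_iU)$. Therefore

$$\begin{aligned}
\frac{\partial f}{\partial\theta_i}&=\operatorname{Cov}(S_a(U),U\mid\theta)\\
&=k\,\mathbb E\big[S_a(U)\,(X_i(z_1)-X_i(z_0))\mid\theta\big]\\
&=\frac k2\,\mathbb E\big[(S_a(U)-S_a(U'))(U-U')\mid\theta\big].
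\end{aligned}$$

The second line uses symmetry in $z_1,\dots,z_k$ and the conditional independence of $z_0$. The third follows by exchanging $z_0$ and $z_1$. The last integrand is nonnegative, and it equals $(U-U')^2$ when $|U|,|U'|\le a$.

On the other hand, $f$ is smooth with bounded gradient, and $|f|\le a$. Gaussian integration by parts, conditional on $\zeta$, gives

$$\mathbb E\,\frac{\partial f}{\partial\theta_i}(\theta)=\mathbb E[g_if(\theta)]\le a.$$

This proves (5). □

### 3.4. A lower bound on the saturation level

Recall that $w=P+M/K+\epsilon^2M$.

**Theorem 2.** *For every $C_0\ge1$ there is $c>0$ with the following property. Let $L\ge64$, $K_0=\min\{K,L\}$, and $0<\epsilon\le c$. If a matrix of memory $P$ is $(G,\epsilon,C_0)$-stable, then*

$$G^2\ge c\left(1+\frac{K_0\,(1+\log(L/K_0))}{w}\right). \tag{6}$$

**Proof.** Set

$$\gamma_0=10^{-6}C_0^{-2},\qquad c_1=\Big(\frac{\gamma_0}{30C_0}\Big)^2,$$

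and assume that $\epsilon^2\le c_1$.

We first show that $G$ is bounded below by a constant. Take the constant signals $x\equiv1/2$ and $h\equiv3C_0\epsilon\le1/4$. Every $i\in V(x,h)$ has $|\langle\phi_i,\mathbf 1\rangle|\le4G$, so $\|\Phi^{V(x,h)}h\|_2^2\le144C_0^2G^2\epsilon^2M$. Lemma 2 gives $G>1/(12C_0)$. We obtain the second term in (6) in three steps.

*Step 1: choosing the tones.* Put

$$d=1+\big\lfloor c_1\min\{K,M/P,\epsilon^{-2}\}\big\rfloor,\qquad \gamma=20C_0\epsilon\sqrt d,$$

and apply Lemma 3. Since $\epsilon^2d\le2c_1$, we have $\gamma\le\gamma_0$. We also have $\eta\le8\pi c_1\le\gamma_0$ and $W\le48w/c_1$.

Next apply Lemma 4 with

$$k=\Big\lfloor\frac{K_0}{64}\Big\rfloor,\qquad r^2=\frac23\Big(1+\log\frac L{K_0}\Big),\qquad X_i(z)=\beta_i\langle\phi_i,z\rangle,\qquad \beta_i=r\sqrt{\psi_i/W}.$$

The condition $\|X(z)\|_2\le r$ follows from (3). The probability in (4) is at most $6/K_0$.

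Let $\lambda$ be uniform on $[0,1]$ and independent of the tones. Define

$$u=\frac1{\sqrt k}\sum_{t=1}^kz_t,\qquad v=z_0-z_1,\qquad x=\frac{u+\lambda v}8,\qquad h=\frac{\gamma\,\psi v}8 .$$

*Step 2: the signals are admissible and separated.* Both $x$ and $x+h$ have at most $2(k-1)+2(4d-2)\le K$ frequencies.

Distinct characters in one residue class modulo $M$ are orthogonal on every sampling period. Taking real parts does not increase power, so

$$\|u\|_*^2\le\frac1k\,\#\{(s,t):1\le s,t\le k,\ z_s=\pm z_t\}.$$

The right side has expectation at most $1+6k/K_0\le2$. Thus $\|u\|_*\le4$ except with probability $1/8$. Since $\|v\|_\infty\le2$, both $x$ and $x+h$ then belong to $\mathcal X_K$.

Except with probability $6/K_0<1/10$, we also have $z_0\ne\pm z_1$. In that case Lemma 3(b) gives

$$\|h\|\ge\frac\gamma8\sqrt{\frac2{3d}}>2C_0\epsilon .$$

*Step 3: saturation hides the pulse.* Write $u_i=\langle\phi_i,u\rangle$, $v_i=\langle\phi_i,v\rangle$, and $q_i=\langle\rho_i,v\rangle$. Then

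$$8\langle\phi_i,x\rangle=u_i+\lambda v_i,\qquad 8\langle\phi_i,h\rangle=\gamma(\psi_iv_i+q_i).$$

By (3), $\sum_i\psi_iv_i^2\le4W$ and $\sum_iq_i^2\le4\gamma_0W$. Put $H=8G/\gamma_0$ and define the event

$$E_i=\{|u_i+\lambda v_i|\le\gamma_0(H+2|v_i|)\}.$$

If $i\in V(x,h)$, then either $\psi_i|v_i|\le|q_i|$, or $|q_i|<\psi_i|v_i|$ and $E_i$ holds. Consequently,

$$\|\Phi^{V(x,h)}h\|_2^2\le\frac{\gamma^2}{16}\Big(4\gamma_0W+\sum_i\psi_i^2v_i^2\mathbf 1_{E_i}\Big). \tag{7}$$

When $|v_i|>H$, the event $E_i$ confines $\lambda$ to an interval of length at most $6\gamma_0$. These terms contribute at most $24\gamma_0W$ to the expectation of the sum in (7).

When $|v_i|\le H$, the event $E_i$ implies $|u_i|\le2H$. We may assume $\psi_i>0$. In Lemma 4 we have $U=\beta_i\sqrt k\,u_i$ and $U'-U=\beta_iv_i$, so both $|U|$ and $|U'|$ are at most $a=3H\beta_i\sqrt k$. By (5),

$$\mathbb E\big[v_i^2\,\mathbf 1_{E_i}\mathbf 1_{\{|v_i|\le H\}}\big]\le\frac{6H}{\beta_i\sqrt k}.$$

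Since $\sum_i\psi_i^{3/2}\le W$, these terms contribute at most $6HW^{3/2}/(r\sqrt k)$. Using $\gamma^2W/16=1200C_0^2\epsilon^2M$, we conclude that

$$\mathbb E\|\Phi^{V(x,h)}h\|_2^2\le1200C_0^2\,\epsilon^2M\Big(28\gamma_0+\frac{6H\sqrt W}{r\sqrt k}\Big).$$

Suppose that $6H\sqrt W\le\gamma_0r\sqrt k$. The right side is then less than $\epsilon^2M/25$. By Markov's inequality and Step 2, all hypotheses of Lemma 2 hold with probability at least $1-1/25-1/8-1/10>0$. This contradicts stability. Therefore

$$G>\frac{\gamma_0^2}{48}\,r\sqrt{\frac kW}.$$

Substituting $k\ge K_0/128$ and $W\le48w/c_1$ completes the proof. □

## 4. Random demodulators and optimal dynamic range

Suppose that $P$ divides $M$. Group the sampling periods into $M/P$ consecutive frames of length $PL$. The *$P$-channel random demodulator* has $P$ rows supported on each frame, with independent equiprobable entries $\pm(PL)^{-1/2}$ there. It has memory $P$ by Lemma 1(a).

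Let $\sigma_i(h)^2=\mathbb E\langle\phi_i,h\rangle^2$. This is the mean of $h^2$ over the frame of row $i$. Hence $\sigma_i$ is a seminorm, and

$$\sum_i\sigma_i(h)^2=M\|h\|^2,\qquad \sigma_i(h)\le\min\big\{\|h\|_*,\sqrt{M/P}\,\|h\|\big\}. \tag{8}$$

### 4.1. A uniform deviation bound

Let

$$\mathcal H=\{h:\ \|h\|\le1,\ \|\alpha(h)\|_1\le2\sqrt K\}.$$

The following lemma is the argument of [14], stated for Lipschitz functions in place of linear ones.

**Lemma 5.** *Let $F_1,\dots,F_M:\mathcal H\to[0,\infty)$ be independent random functions on a finite probability space, with $F_i(0)=0$. Suppose there are at most $2N$ possibly random linear functionals $\xi_j$ on $\mathbb C^N$ such that*

$$|F_i(h)-F_i(h')|\le\|h-h'\|_\xi:=\max_j|\xi_j(h-h')|\qquad\text{for all }i,h,h'.$$

*Put $\kappa=\max_{j,\omega}|\xi_j(\chi_\omega)|$, $Q=K\log^4N\cdot\mathbb E\kappa^2$, and $\mu=\sup_{h\in\mathcal H}\sum_i\mathbb EF_i(h)^2$. Then*

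$$\mathcal E:=\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\big(F_i(h)^2-\mathbb EF_i(h)^2\big)\Big|\le C\big(Q+\sqrt{Q\mu}\big).$$

**Proof.** The radius of $\mathcal H$ in $\|\cdot\|_\xi$ is at most $2\kappa\sqrt K$. For $t$ below this value, let $\mathcal N(t)$ be its covering number at scale $t$. The volume bound gives $\log\mathcal N(t)\le N\log(1+4\kappa\sqrt K/t)$.

For a second bound, note that each $h\in\mathcal H$ is a convex combination of the $4N$ points $\pm\sqrt{8K}\chi_\omega$ and $\pm\mathrm i\sqrt{8K}\chi_\omega$. Sample $m$ points independently according to this combination. By Hoeffding's inequality, their average has expected distance at most $C\kappa\sqrt{K\log N/m}$ from $h$. There are at most $(4N)^m$ such averages, which gives Maurey's bound $\log\mathcal N(t)\le CK\kappa^2t^{-2}\log^2N$.

Using the first bound for $t\le\kappa\sqrt{K/N}$ and the second for larger $t$, we obtain

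$$\int_0^{2\kappa\sqrt K}\sqrt{\log\mathcal N(t)}\,dt\le C\kappa\sqrt K\log^2N .$$

Let $Y^2=\sup_h\sum_iF_i(h)^2$, and let $\tau_i$ be independent random signs. Conditional on the $F_i$, the process $\sum_i\tau_iF_i(h)^2$ vanishes at $h=0$ and has sub-Gaussian increments with respect to $2Y\|h-h'\|_\xi$. Symmetrization, Dudley's inequality, and the Cauchy–Schwarz inequality give

$$\mathcal E\le C\sqrt K\log^2N\cdot\mathbb E(\kappa Y)\le C\sqrt{Q(\mathcal E+\mu)}.$$

Solving for $\mathcal E$ proves the lemma. □

### 4.2. Democracy and saturation rejection

Given $y=R(\Phi x+e)$, delete the saturated entries to obtain $\tilde y$, and delete the corresponding rows to obtain $\widetilde\Phi$. We use the rejection program of [1] with one additional convex constraint:

$$\hat x\in\operatorname*{argmin}_{z\in\mathbb R^N}\|\alpha(z)\|_1\quad\text{s.t.}\quad\|\widetilde\Phi z-\tilde y\|_2\le\tfrac32\epsilon\sqrt M,\quad\|z\|_*\le1. \tag{9}$$

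**Theorem 3.** *Let $\Phi$ be the $P$-channel random demodulator.*

*(a) For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that, if $M\ge C_\delta K\log^5N$, then with probability at least $0.95$ the matrix $\Phi$ is $(M-D,K,\delta)$-democratic for all $0\le D\le c_\delta(P+M/K)$.*

*(b) There is an absolute constant $C$ with the following property. Suppose that $M\ge CK\log^5N$, $\Delta\le\epsilon\le1$, and*

$$G^2\ge C\Big(1+\frac{K\log N}w\Big). \tag{10}$$

*With probability at least $0.9$, simultaneously for all $x\in\mathcal X_K$ and $\|e\|_2\le\epsilon\sqrt M$, every solution of (9) satisfies $\|\hat x-x\|\le4\epsilon$.*

*(c) For a single $x\in\mathcal X_K$ fixed before $\Phi$ is drawn, the conclusion of (b) holds with (10) replaced by $G^2\ge C$.*

**Proof.** *Step 1: the effect of deleting rows.* Apply Lemma 5 to the two families

$$F_i(h)=|\langle\phi_i,h\rangle|,\qquad F_i'(h)=\big(|\langle\phi_i,h\rangle|-a\sigma_i(h)\big)_+,$$

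where $a\ge1$. In both cases we may use the functionals $h\mapsto2\langle\phi_i,h\rangle$ and $h\mapsto2a\,h(n)$. Hoeffding's inequality gives

$$\mathbb E\kappa^2\le C(a^2+\log N),\qquad \mathbb EF_i'(h)^2\le4\exp(-a^2/2)\,\sigma_i(h)^2 .$$

Choose $a$, and then $C_\delta$, sufficiently large in terms of $\delta$. By (8) and Markov's inequality, with probability at least $0.95$, every $h\in\mathcal H$ satisfies

$$\big|\|\Phi h\|_2^2-M\|h\|^2\big|\le\frac{\delta M}4,\qquad \sum_iF_i'(h)^2\le\frac{\delta M}8. \tag{11}$$

Note that $\langle\phi_i,h\rangle^2\le2F_i'(h)^2+2a^2\sigma_i(h)^2$. On the event (11), every set of rows $\Lambda$ and every $h\in\mathcal H$ with $\|h\|=1$ therefore satisfy

$$\|\Phi^{\Lambda^c}h\|_2^2\ge\Big(1-\frac\delta2\Big)M-2a^2\sum_{i\in\Lambda}\sigma_i(h)^2. \tag{12}$$

On $\mathcal H$ we have $\sigma_i(h)^2\le\min\{4K,M/P\}\le8M/(P+M/K)$. Thus (11) and (12) prove (a) with $c_\delta=\delta/(32a^2)$. From now on we fix $\delta=1/4$.

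*Step 2: the weight of the saturated rows.* More rows may saturate than part (a) allows, so we estimate the sum in (12) directly. Let $\mathcal H_\epsilon=\{h\in\mathcal H:\|h\|_*\le1/\epsilon\}$, and define a seminorm on $\mathbb R^M$ by

$$\nu(p)^2=\sup_{h\in\mathcal H_\epsilon}\sum_i\sigma_i(h)^2p_i^2 .$$

On $\mathcal H_\epsilon$ we have $\sigma_i(h)^2\le\min\{4K,M/P,\epsilon^{-2}\}\le s^2$, where $s^2=12M/w$. Hence $\nu(p)\le s\|p\|_2$. In particular, $\nu(e)^2\le12M$ for every admissible noise vector.

Fix a steady signal $x$, so that $\sigma_i(x)\le1$. Apply Lemma 5 to $F_i(h)=\sigma_i(h)|\langle\phi_i,x\rangle|$, with the functionals $h\mapsto\|\Phi x\|_\infty h(n)$. Here $\mathbb E\kappa^2\le C\log N$ and $\mu\le M$. If the constant in the hypothesis on $M$ is large enough, we obtain

$$\mathbb E\,\nu(\Phi x)^2\le2M. \tag{13}$$

As a function of the signs defining $\Phi$, the quantity $\nu(\Phi x)$ is convex and $s$-Lipschitz. Talagrand's inequality [16, Corollary 4.10] states that such a function exceeds its median by $st$ with probability at most $4\exp(-t^2/16)$. By (13), the median is at most $2\sqrt M$.

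The $K$-sparse signals form a union of at most $(N+1)^K$ real subspaces of dimension at most $K$. In each subspace, the unit ball of $\|\cdot\|_*$ has a $1/2$-net in that norm with at most $5^K$ points. The supremum of a seminorm over the ball is at most twice its maximum over the net. A union bound with $t=C\sqrt{K\log N}$ therefore gives, with probability at least $0.95$,

$$\sup_{x\in\mathcal X_K}\nu(\Phi x)^2\le CM\Big(1+\frac{K\log N}w\Big). \tag{14}$$

Let $\Lambda$ be the saturated set for $x$ and $e$. We may assume $G\ge2$, so $|(\Phi x+e)_i|\ge G-\Delta\ge G/2$ on $\Lambda$. If the constant in (10) is large enough, then every $h\in\mathcal H_\epsilon$ satisfies

$$\sum_{i\in\Lambda}\sigma_i(h)^2\le\frac{4\,\nu(\Phi x+e)^2}{G^2}\le\frac M{16a^2}.$$

By (12),

$$\|\widetilde\Phi h\|_2^2\ge\tfrac34M\qquad\text{for all }h\in\mathcal H_\epsilon\text{ with }\|h\|=1. \tag{15}$$

*Step 3: recovery.* The signal $x$ is feasible in (9), because $\|e\|_2+\sqrt M\Delta/2\le\frac32\epsilon\sqrt M$. Put $h=\hat x-x$. By minimality, the $\ell_1$ norm of $\alpha(h)$ off the support of $\alpha(x)$ is at most its $\ell_1$ norm on that support. Hence

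$$\|\alpha(h)\|_1\le2\sqrt K\|h\|,\qquad \|h\|_*\le2,\qquad \|\widetilde\Phi h\|_2\le3\epsilon\sqrt M .$$

If $\|h\|\ge2\epsilon$, then $h/\|h\|\in\mathcal H_\epsilon$, and (15) gives $\|h\|\le2\sqrt3\,\epsilon<4\epsilon$. This proves (b).

For (c), replace (14) by the bound $\nu(\Phi x)^2\le40M$, which holds with probability at least $0.95$ by (13). □

### 4.3. The optimal saturation level

Fix $C_0\ge4$. Let $G_*$ be the infimum of the levels $G$ for which some $M\times N$ matrix of memory $P$ is $(G,\epsilon,C_0)$-stable.

**Theorem 4.** *There are $c,C>0$, depending only on $C_0$, such that if*

$$K\ge64,\qquad CK\log^5N\le M\le N^{0.9}/K,\qquad P\mid M\mid N,\qquad 0<\epsilon\le c,$$

*then*

$$c\Big(1+\frac{K\log N}{P+M/K+\epsilon^2M}\Big)\le G_*^2\le C\Big(1+\frac{K\log N}{P+M/K+\epsilon^2M}\Big).$$

**Proof.** Since $L/K\ge N^{0.1}$, Theorem 2 applies with $K_0=K$ and gives the lower bound. For the upper bound, choose a bit depth for which $\Delta\le\epsilon$. Since $R=R\circ S_G$, a decoder can quantize its data and then solve (9). Theorem 3(b) completes the proof. □

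## 5. Discussion

Theorem 4 identifies when the operating regime of [1] is available with a uniform guarantee. Within its range of parameters, a bounded saturation level suffices if and only if

$$P\gtrsim K\log N\qquad\text{or}\qquad M\gtrsim K\min\{K,\epsilon^{-2}\}\log N .$$

A single integrator attains the RIP with a number of measurements nearly linear in $K$. At high resolution, no front end of bounded memory attains saturation tolerance at a bounded level without quadratically many.

The cost can also be counted in bits. Suppose the quantizer step is matched to the noise, so that $\Delta=\epsilon$ and $B=1+\log_2(G/\epsilon)$. With $P\gtrsim K\log N$, the required depth is $\log_2(1/\epsilon)+O(1)$. If $P$ and $M/K$ are polylogarithmic in $N$ and $\epsilon\ge K^{-1/2}$, it becomes $2\log_2(1/\epsilon)-O(\log\log N)$.

Our results also show that democracy can be stronger than saturation rejection requires. Take one channel and $M$ of order $K^2\log N$, in the range of Theorem 4. The demodulator works at a constant level $G$. By the central limit theorem, a constant fraction of the measurements of $x\equiv1$ then saturate when $L$ is large. Yet Theorem 1 limits democracy to a fraction $O(1/K)$ of the rows.

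The lower bound is a worst-case statement about signals and noise, as are the guarantees of [1]. Theorem 3(c) shows that a signal chosen independently of the demodulator needs only a constant saturation level, in agreement with the experiments reported there. Steadiness bounds the power in each sampling period, and it cannot be replaced by a bound on instantaneous amplitude: if $\|x\|_\infty\le1$, random time samples never exceed one.

We have not determined the optimal level when $MK>N$, although Theorem 2 still gives a lower bound there for $L\ge64$. It also remains open whether (1) holds down to $M\asymp K\log N$, and whether front ends that adapt to earlier outputs can improve on it.
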